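# The Largest Action Gap: Global Consistency and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent Bellman operator widens action gaps by making the agent repeat its action after a self-transition. We ask how much further the gaps can be widened without making Q-values more sensitive to reward errors, and how much an operator must store to get there. We first show that the limit, at every state and action, is the *stationary Q-function*, under which an action is repeated at every return to its state. We then give a monotone contraction whose fixed point yields all gaps of this function within a factor $1+\epsilon$. It uses the memory of $\tilde O(H/\epsilon)$ Q-tables, where $H$ is the effective horizon, and it has a convergent sample-based form. Finally, we prove that this overhead is optimal up to logarithmic factors among local operators of polynomial precision, whether or not they are contractions.

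---

A greedy policy tolerates errors in a Q-function when the best action is well separated from the others (Farahmand 2011). Bellemare et al. (2016) traced one cause of poor separation to the definition of $Q^*$, which charges for a bad action once although a stationary policy takes it at every visit. They wrote down a Q-function that charges for every visit, found no useful operator for it, and set it aside. Their consistent Bellman operator accounts only for immediate returns.

Later work has mostly developed the other operator they studied, advantage learning (Baird 1999; Kozuno, Uchibe, and Doya 2019; Lu, Squillante, and Wu 2019; Gan, Zhang, and Tan 2022). Advantage learning can multiply the gaps by any factor, but it also multiplies the effect of an error in the rewards. The consistent operator does not. This suggests a question: *what is the largest action gap that can be had at no cost in sensitivity, and is there an operator that finds it?*

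We show that the largest gap belongs to the Q-function that was set aside. Computing this function directly takes one MDP solution for each state-action pair. We show that, for approximate gaps, the number of value functions needed is governed by the horizon and depends only logarithmically on the number of states.

In the last part of the paper we prove a matching lower bound. For two actions, the two results say that $w$ numbers per state determine the gaps within a factor $1+\tilde\Theta(H/w)$ in the worst case.

## Background

We consider a finite MDP $M=(\mathcal X,\mathcal A,P,R,\gamma)$ with $n$ states, $m\ge2$ actions and $\gamma\in(0,1)$, and put $H:=1/(1-\gamma)$. Policies are stationary and deterministic, and norms are supremum norms. We write $\mathbf E_P$ for expectation over $x'\sim P(\cdot\mid x,a)$. The ordinary gap is
$$\Delta(x,a):=V^*(x)-Q^*(x,a).$$

Let $\mathcal TQ(x,a):=R(x,a)+\gamma\mathbf E_PV(x')$, where $V(x):=\max_bQ(x,b)$. An operator is *optimality-preserving* if, from every initial table, its iterates satisfy $V_k\to V^*$, and $\limsup_kQ_k(x,a)<V^*(x)$ whenever $\Delta(x,a)>0$. Bellemare et al. proved this property for every $\mathcal T'$ such that, for some $\alpha\in[0,1)$,
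$$\mathcal TQ(x,a)-\alpha[V(x)-Q(x,a)]\ \le\ \mathcal T'Q(x,a)\ \le\ \mathcal TQ(x,a).\tag{1}$$
The left-hand side is advantage learning, whose limiting gap is $\Delta/(1-\alpha)$. Replacing $\alpha$ by $\gamma P(x\mid x,a)$ gives the consistent Bellman operator $\mathcal T_{\rm C}$, whose limiting gap is $\Delta(x,a)/(1-\gamma P(x\mid x,a))$.

## The Stationary Q-Function

Consider two states that alternate whatever the agent does. Every reward is $1$, except that one action at the first state pays $0$. There are no self-transitions, so both $\mathcal T$ and $\mathcal T_{\rm C}$ assign this action a gap of $1$. Yet a policy that selects it loses $1/(1-\gamma^2)\ge H/2$.

The following quantity records that loss. It is the optimal-value version of the Q-function in Equation (4) of Bellemare et al.:
$$Q_{\rm stat}(x,a):=\max_{\pi:\,\pi(x)=a}V^\pi(x),\qquad G(x,a):=V^*(x)-Q_{\rm stat}(x,a).$$
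Thus $Q_{\rm stat}(x,a)$ is the optimal value of $x$ in the MDP $M_{x,a}$ that allows only action $a$ at $x$. The agent may change its behaviour elsewhere, for instance to avoid coming back to $x$. We call $G$ the *stationary gap*. It satisfies $\Delta\le G\le H\Delta$ (Lemma 1 in the appendix).

In $M_{x,a}$ the agent can follow $\pi^*$ until it first reaches $x$, so its loss from any initial state is at most $G(x,a)$. Hence
$$G(x,a)=\min_{\pi:\,\pi(x)=a}\|V^*-V^\pi\|.$$
In particular, the smallest positive stationary gap equals the loss of the best suboptimal policy.

To compare $Q_{\rm stat}$ with other Q-functions, fix $P$ and $\gamma$ and let the rewards vary.

**Definition 1.** A *valuation* assigns to every $R\in\mathbb R^{\mathcal X\times\mathcal A}$ a table $\tilde Q_R$ such that $\max_a\tilde Q_R(x,a)=V_R^*(x)$, with no suboptimal action attaining the maximum. It is *monotone* if $R\le R'$ implies $\tilde Q_R\le\tilde Q_{R'}$. Its *sensitivity* is the Lipschitz constant of $R\mapsto\tilde Q_R$.

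The valuation $Q^*$ is monotone and has sensitivity $H$. Adding a constant to $R$ shows that no valuation has smaller sensitivity. Monotonicity is the property that ensures a reward bonus never lowers a Q-value.

**Theorem 1.** *$Q_{\rm stat}$ is a monotone valuation of sensitivity $H$. Conversely, every valuation that is monotone, or that has sensitivity $H$, satisfies*
$$V_R^*(x)-\tilde Q_R(x,a)\le G_R(x,a)\qquad\text{for all }R,x,a.$$

The bound holds for each MDP separately, however the valuation is computed. Proofs of the theorems and corollaries are in the appendix.

**Corollary 1.** *Let $\mathcal T'Q=R+\mathcal F(Q)$ be optimality-preserving for every $R$, where $\mathcal F$ does not depend on $R$. If $\mathcal F$ is monotone or a $\gamma$-contraction, then $\liminf_kQ_k\ge Q_{\rm stat}$.*

### The Place of the Consistent Operator

Theorem 1 has a one-step counterpart: $\mathcal T_{\rm C}$ is the smallest monotone operator satisfying (1). Indeed, let $\mathcal T'$ be such an operator, and obtain $Q^\flat$ from $Q$ by capping the entries at $x$ at the level $Q(x,a)$. Then $a$ is greedy for $Q^\flat$, so
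$$\mathcal T'Q(x,a)\ge\mathcal T'Q^\flat(x,a)=\mathcal TQ^\flat(x,a)=\mathcal T_{\rm C}Q(x,a).$$
A monotone operator that accounts for longer loops must therefore lie outside this family.

### Paying for Larger Gaps

If sensitivity $LH$ is allowed, with $L\ge1$, the largest multiple of $G$ attainable in all MDPs is $(L+1)/2$. The valuation $\frac{L+1}2Q_{\rm stat}-\frac{L-1}2V^*$ attains it.

For the converse, let two actions at $x$ lead to different absorbing states, with $a$ suboptimal, so that $G(x,a)=\Delta(x,a)$. Raise all rewards on the branch of $a$ by $t$, and lower those on the other branch by $t$. For $t>\Delta(x,a)/(2H)$ this makes $a$ uniquely optimal, so $\tilde Q_R(x,a)\ge Q^*(x,a)+Ht-LHt$. Letting $t\downarrow\Delta(x,a)/(2H)$ gives the claim.

## A Globally Consistent Operator

From now on rewards lie in $[0,1]$. Our starting point is advantage learning with $\alpha=\gamma$. Its fixed point $V^*-H\Delta$ is a lower bound on $Q_{\rm stat}$. By monotonicity, it remains a lower bound when computed in an MDP that has been made worse for the agent. It is exact at $(x,a)$ when the only change is to forbid the other actions at $x$.

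We restrict many states at once, so that one value function serves many pairs $(x,a)$. The restrictions then interfere with each other. To limit the damage, we let the agent pay a price $\lambda$ to be released from all of them.

Choose prices $\lambda_1,\dots,\lambda_d>0$ and sets of permitted actions $B_i(x)\subseteq\mathcal A$. Given value functions $\mathbf V=(V_0,\dots,V_d)$, write $Q_i(x,a):=R(x,a)+\gamma\mathbf E_PV_i(x')$. The *globally consistent operator* is
$$
\begin{aligned}
(\mathcal T_{\rm G}\mathbf V)_0(x)&:=\max_{b\in\mathcal A}Q_0(x,b),\\
(\mathcal T_{\rm G}\mathbf V)_i(x)&:=\max\Big\{\max_{b\in\mathcal A}Q_0(x,b)-\lambda_i,\ \max_{b\in B_i(x)}Q_i(x,b)\Big\},\qquad i\ge1,
\end{aligned}\tag{2}
$$
where an empty maximum is $-\infty$. We read out
$$\hat Q(x,a):=\max_{0\le i\le d}\Big\{V_i(x)-H\big[V_i(x)-Q_i(x,a)\big]^+\Big\},\qquad \hat G(x,a):=V_0(x)-\hat Q(x,a).\tag{3}$$

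The restrictions are drawn without looking at $P$ or $R$. Fix a relative error $\epsilon\in(0,H]$ and an absolute error $\eta\in(0,1]$. Independently for each $i\ge1$:

1. Draw $\ln\lambda_i$ uniformly from $[\ln(\eta/H),\ln(16H^2)]$.
2. *Mark* each state independently with probability $q:=\epsilon/(32H)$.
3. At an unmarked state, set $B_i(x)=\mathcal A$. At a marked state, let $B_i(x)$ be empty with probability $1/2$, and a uniformly random singleton otherwise.

**Theorem 2.** *For every choice of restrictions, $\mathcal T_{\rm G}$ is a monotone $\gamma$-contraction, and $G\le\hat G\le H\Delta$ at its fixed point. Let $\mu:=\min\{m,\,1+1/\epsilon\}$ and*
$$d\ \ge\ 256\,\mu\,\frac H\epsilon\,\ln\frac{16H^3}{\eta}\,\ln\frac{nm}{\delta}.$$
*Then for each MDP, with probability at least $1-\delta$, the fixed point satisfies*
$$G(x,a)\ \le\ \hat G(x,a)\ \le\ \max\{(1+\epsilon)G(x,a),\ \eta\}\qquad\text{for all }x,a.$$

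The read-out therefore preserves optimality and increases gaps for every draw. Only its accuracy depends on chance.

Since $\mu\le m$, the operator needs at most the memory of $\tilde O(H/\epsilon)$ Q-tables. If $P$ has $N$ nonzero entries, iterating it takes time $\tilde O(N\mu H^2/\epsilon)$, which is nearly linear in the size of the MDP for fixed $H$ and $\epsilon$. Running value iteration on every $M_{x,a}$ takes time $\tilde O(NnmH)$.

### Learning from Samples

For a model-free version, store $Q_0,\dots,Q_d$ and define $V_0,\dots,V_d$ by the right-hand sides of (2). After a transition $(x,a,x')$, update every table:
$$Q_i(x,a)\leftarrow Q_i(x,a)+\beta_t\big[R(x,a)+\gamma V_i(x')-Q_i(x,a)\big].\tag{4}$$

**Corollary 2.** *Suppose each $\beta_t\in[0,1]$ is chosen before $x'$ is drawn. Suppose that, almost surely, the step sizes used at each pair have infinite sum, and their squares have sum bounded by a constant. Then the read-out of (4) converges almost surely to that of the fixed point of $\mathcal T_{\rm G}$.*

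The behaviour policy need not respect any restriction, and the learner never has to detect a return to a state.

### Relation to Earlier Work

Lu, Schuurmans, and Boutilier (2018) enforce a different kind of consistency, with a restricted policy class, by tracking all feasible sets of action commitments.

The closest technique to ours is that of Weimann and Yuster (2013), who compute replacement paths by sampling subgraphs until one omits the failed edge and keeps the detour intact. Karthik and Parter (2021) and Bilò et al. (2026) study how many subgraphs are needed. Keeping the best of many one-sided estimates is also the principle of the Count-Min sketch (Cormode and Muthukrishnan 2005).

We borrow this sampling idea. In an MDP, however, there is no single detour to keep intact, and a policy may meet an unwanted restriction with positive probability in every sample. The release price is what gives a relative error bound in that case.

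## The Price of Global Consistency

Could a cleverer operator work with a single Q-table? We consider all schemes that update a state from its own model and the values stored at its successors.

**Definition 2.** Fix $\mathcal X,\mathcal A,\gamma$. A *local scheme of width $w$* acts on tables $\Phi:\mathcal X\to\mathbb R^w$. Each state $x$ has a rule giving $\mathcal T'\Phi(x)$ and a rule giving estimates $\hat G(x,\cdot)$. These rules see only $R(x,\cdot)$, $P(\cdot\mid x,\cdot)$, and the values of $\Phi$ at $x$ and its possible successors. The rules may be drawn jointly at random, independently of the MDP.

The scheme *solves* $M$ with accuracy $\epsilon$ and precision $C\in\mathbb N$ if:

1. $\mathcal T'$ is $C$-Lipschitz and has a fixed point of norm at most $C$; and
2. every $\Phi$ with $\|\mathcal T'\Phi-\Phi\|\le1/C$ gives estimates satisfying
$$G-\epsilon\ \le\ \hat G\ \le\ (1+\epsilon)G+\epsilon.\tag{5}$$

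The parameter $C$ prevents a scheme from packing many numbers into the digits of one. We do not assume monotonicity, contraction or uniqueness of the fixed point.

Our operator is a local scheme of width $d+1$. A residual of $1/C$ places $\mathbf V$ within $H/C$ of its fixed point, and $\hat G$ is $2H$-Lipschitz in $\mathbf V$. So with $\eta=\min\{1,\epsilon\}/2$ and $C=\lceil16H^2/\eta\rceil$, it solves each MDP with probability at least $1-\delta$.

**Theorem 3.** *Let $s\ge2$ be an integer with $H\ge2(s+3)$ and $H/\epsilon>6s(s+3)2^s$. There is a family of two-action MDPs on $O(2^s)$ states such that any local scheme solving each of them with probability at least $1/2$, with accuracy $\epsilon$ and precision $C$, has width*
$$w\ \ge\ \frac{2^s-2}{(2s+1)\log_2(4C^3)}.$$
*In particular, if $H/\epsilon$ is sufficiently large and $H\ge2\log_2(H/\epsilon)+6$, then*
$$w=\Omega\!\left(\frac{H/\epsilon}{\log^3(H/\epsilon)\,\log(2C)}\right).$$

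In this range and at polynomial precision, the width in Theorem 2 is optimal up to logarithmic factors whenever the number of actions is bounded or $\epsilon$ is bounded away from zero. A scheme confined to one Q-table cannot reach even accuracy $\epsilon=H^{1-c}$, for any fixed $c>0$ and large $H$.

The same MDPs give evidence that dropping locality would not remove the overhead. The Orthogonal Vectors problem asks whether two sets of $k$ vectors in $\{0,1\}^p$ contain an orthogonal pair, one vector from each set.

**Theorem 4.** *Let $c\in(0,1)$. Suppose an algorithm computes estimates satisfying (5) for all two-action MDPs, either in time $\tilde O(NH^{1-c})$ for some fixed $\epsilon$, or in time $\tilde O(N\,{\rm poly}(H)\,\epsilon^{-(1-c)})$ for all $\epsilon\le1$. Then Orthogonal Vectors can be solved in time $k^{2-c}\,{\rm poly}(p,\log k)$.*

Such an algorithm would contradict the Strong Exponential Time Hypothesis (Williams 2005).

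Our hard MDPs adapt the graph constructions of Roditty and Vassilevska Williams (2013) and of Abboud, Censor-Hillel, and Khoury (2016). The cut-and-paste step in Theorem 3 comes from the theory of locally checkable proofs (Göös and Suomela 2016). The horizon enters because the agent runs through the construction repeatedly, which turns a small chance of return into a large stationary gap.

## Open Questions

**Many Actions and High Accuracy.** When $m$ and $1/\epsilon$ are both large, our bounds on the width differ by the factor $\mu$. We do not know whether this factor is needed.

**Running Time.** Our algorithm pays one factor of $H$ for its width and another for its iterations. Theorem 4 accounts for only one of them.

**Function Approximation.** Our results are tabular, and we report no experiments. Rule (4) could be run with several output heads on a shared representation. Whether its gaps then help more than those of advantage learning remains to be tested.

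## Concluding Remarks

The stationary Q-function has the largest action gaps compatible with monotonicity, or with the sensitivity of $Q^*$. The consistent Bellman operator has the corresponding property among one-step monotone operators of the family (1). Stationary gaps can be approximated by a contraction and learned from ordinary transitions. For a local operator, the worst-case cost of doing so is a factor of about $H/\epsilon$ in memory.

## Appendix

We prove in turn the extremal property of $Q_{\rm stat}$, the guarantees for $\mathcal T_{\rm G}$, and the lower bounds.

## Theoretical Results

### The Largest Gap

**Lemma 1.** *Let $W:\mathcal X\to\mathbb R$ and $Q_W(x,a):=R(x,a)+\gamma\mathbf E_PW(x')$. If $W(y)\le\max_bQ_W(y,b)$ for all $y$, then*
$$Q_{\rm stat}(x,a)\ge W(x)-H\,[W(x)-Q_W(x,a)]^+.$$
*Moreover, $\Delta\le G\le H\Delta$.*

*Proof.* Let $\pi$ select $a$ at $x$ and be greedy for $Q_W$ elsewhere. Put $e:=[W(x)-Q_W(x,a)]^+$. The evaluation operator of $\pi$ satisfies $\mathcal T^\pi W\ge W-e$, and iterating gives $V^\pi\ge W-He$. Taking $W=V^*$ gives $G\le H\Delta$. Finally, $V^\pi(x)\le Q^*(x,a)$ whenever $\pi(x)=a$, so $G\ge\Delta$. ∎

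**Proof of Theorem 1.** By Lemma 1, $G$ is nonnegative and vanishes exactly at optimal actions, so $Q_{\rm stat}$ is a valuation. Each $V^\pi(x)$ is linear in $R$, with nonnegative coefficients summing to $H$. A maximum of such functions is monotone and $H$-Lipschitz.

For the converse, fix $R,x,a$, and let $W$ be the optimal value function of $M_{x,a}$. Obtain $R'$ by subtracting $t>0$ from $R(x,b)$ for all $b\ne a$. Choose $t$ so large that $Q_W(x,b)-t<W(x)$ for these actions. Then $W$ solves the Bellman optimality equation for $R'$, and $a$ is the only optimal action at $x$. Every valuation therefore has $\tilde Q_{R'}(x,a)=W(x)$.

If the valuation is monotone, then $R\ge R'$ gives $\tilde Q_R(x,a)\ge W(x)=Q_{\rm stat}(x,a)$.

If it has sensitivity $H$, we recentre as in Crandall and Tartar (1980). Put $R'':=R'+t/2$, so that $\|R''-R\|=t/2$. Under $R''$ the action $a$ is still uniquely optimal at $x$, with value $W(x)+Ht/2$. Hence
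$$\tilde Q_R(x,a)\ge\tilde Q_{R''}(x,a)-Ht/2=W(x).\qquad∎$$

**Proof of Corollary 1.** If $\mathcal F$ is a $\gamma$-contraction, the fixed points form a valuation satisfying
$$\|\tilde Q_R-\tilde Q_{R'}\|\le\|R-R'\|+\gamma\|\tilde Q_R-\tilde Q_{R'}\|.$$
Its sensitivity is therefore $H$, and Theorem 1 applies.

If $\mathcal F$ is monotone, take $R'\le R$ as in the preceding proof, and let $Q'_k$ be the iterates for $R'$ from the same initial table. By induction, $Q_k\ge Q'_k$. Since $a$ is the only optimal action at $x$ under $R'$, optimality preservation forces $Q'_k(x,a)\to W(x)=Q_{\rm stat}(x,a)$. ∎

### The Globally Consistent Operator

Fix $(x,a)$ and abbreviate $G:=G(x,a)$. Let $\pi$ be optimal for $M_{x,a}$, and let $x_0=x,x_1,\dots$ be its trajectory. In this subsection $\mathbf E$ averages over the trajectory only, and $\gamma^\infty:=0$.

Let $\tau\ge1$ be the first return time to $x$, and put $\rho:=\mathbf E\gamma^\tau<1$. Telescoping gives $G=\mathbf E\sum_{t\ge0}\gamma^t\Delta(x_t,\pi(x_t))$. By the strong Markov property,
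$$\mathbf E\sum_{t<\tau}\gamma^t\Delta(x_t,\pi(x_t))=(1-\rho)G.\tag{6}$$

For a set $K\ni x$ of marked states, let $\sigma\le\tau$ be the first $t\ge1$ with $x_t\in K$. We measure the interference from the other marked states by
$$\theta(K):=\frac{1-\rho}{1-\mathbf E\gamma^\sigma},\qquad \xi(K):=\frac{\mathbf E[\gamma^\sigma;\ \sigma<\tau]}{1-\rho}.$$
Call $K$ *good* if $\theta\le1+\epsilon/2$ and, when $\epsilon\le4$, also $\xi\le\epsilon/16$.

**Lemma 2.** *If $K$ contains $x$, and contains each other state independently with probability $q=\epsilon/(32H)$, then $K$ is good with probability at least $1/2$.*

*Proof.* Suppose first that $\epsilon\le4$. For a fixed trajectory, the average of $\gamma^\sigma\mathbb I_{[\sigma<\tau]}$ over $K$ is at most
$$q\sum_{1\le t<\tau}\gamma^t\le qH(1-\gamma^\tau).$$
So $\xi$ has mean at most $qH=\epsilon/32$. By Markov's inequality, $\xi\le\epsilon/16\le1/4$ with probability at least $1/2$. Also,
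$$1-\mathbf E\gamma^\sigma\ \ge\ 1-\rho-\mathbf E[\gamma^\sigma;\ \sigma<\tau]\ =\ (1-\rho)(1-\xi).$$
On that event, therefore, $\theta\le1/(1-\xi)\le1+2\xi\le1+\epsilon/2$.

Now suppose $\epsilon>4$, and put $t_0:=\lceil1/(4q)\rceil$. Call a trajectory *early* if $\sigma<\min\{\tau,t_0\}$. A fixed trajectory is early with probability at most $q(t_0-1)\le1/4$ over $K$. By Markov's inequality, with probability at least $1/2$,
$$\mathbf E[1-\gamma^\tau;\ \text{early}]\le(1-\rho)/2.$$
A trajectory that is not early satisfies $1-\gamma^\sigma\ge(1-\gamma^\tau)(1-\gamma^{t_0})$. On this event, then, $1-\mathbf E\gamma^\sigma\ge(1-\rho)(1-\gamma^{t_0})/2$. Since $\gamma^{t_0}\le1/(1+t_0/H)$,
$$\theta\le2(1+H/t_0)\le2+8qH=2+\epsilon/4\le1+\epsilon/2.\qquad∎$$

**Proof of Theorem 2.** Each coordinate of (2) is a maximum of monotone, $\gamma$-Lipschitz functions of $\mathbf V$. So $\mathcal T_{\rm G}$ is a monotone $\gamma$-contraction. It preserves the closed set $\{V_0=V^*,\ V_i\le V^*\text{ for all }i\}$. Its fixed point therefore satisfies
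$$V_0=V^*,\qquad V^*-\lambda_i\le V_i\le V^*.$$

*Bounds that always hold.* For every state $y$ and every $i\ge1$,
$$Q_i(y,\pi^*(y))\ge V^*(y)-\gamma\lambda_i\ge V^*(y)-\lambda_i.$$
Both terms of the maximum in (2) are thus at most $\max_bQ_i(y,b)$. Lemma 1 now applies to every $V_i$, including $V_0$, and gives $\hat G\ge G$. The term $i=0$ of (3) gives $\hat G\le H\Delta$.

*One table.* Fix $(x,a)$ and an index $i\ge1$ whose marked set $K$ contains $x$. Write
$$\lambda:=\lambda_i,\qquad D:=V^*-V_i\in[0,\lambda],\qquad F:=V^*(x)-Q_i(x,a)\ge0.$$
By (3),
$$\hat G(x,a)\le D(x)+H\,[F-D(x)]^+.\tag{7}$$
We have $F=\Delta(x,a)+\gamma\mathbf ED(x_1)$. At an unmarked state $y$ the action $\pi(y)$ is permitted, so
$$D(y)\le\Delta(y,\pi(y))+\gamma\sum_{y'}P(y'\mid y,\pi(y))D(y').$$
Iterating up to time $\sigma\le\tau$, and using (6) and $\Delta\ge0$, we obtain
$$F\le(1-\rho)G+\mathbf E[\gamma^\sigma D(x_\sigma)].\tag{8}$$

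Suppose $\lambda\ge\theta G$. Then (8) gives
$$F\le\theta G\,(1-\mathbf E\gamma^\sigma)+\lambda\,\mathbf E\gamma^\sigma\le\lambda.$$
There are two useful cases.

(i) If $B_i(x)=\emptyset$, then $D(x)=\lambda$, and (7) gives $\hat G(x,a)\le\lambda$.

(ii) If $B_i(x)=\{a\}$, then $D(x)=\min\{\lambda,F\}=F$, and (7) gives $\hat G(x,a)\le F$. Splitting (8) according to whether $\sigma=\tau$ yields
$$F\le(1-\rho)G+\rho F+(1-\rho)\lambda\xi.$$
Hence $\hat G(x,a)\le G+\lambda\xi$.

*Random tables.* If $G<\eta/H$, then $\hat G(x,a)\le H\Delta(x,a)\le HG<\eta$. So assume $\eta/H\le G\le H$, and put $\Lambda:=\ln(16H^3/\eta)$. By (i) and (ii), each of the following events implies $\hat G(x,a)\le(1+\epsilon)G$:

- $B_i(x)=\emptyset$, $K$ is good, and $\lambda_i\in[(1+\epsilon/2)G,\,(1+\epsilon)G]$;
- $\epsilon\le4$, $B_i(x)=\{a\}$, $K$ is good, and $\lambda_i\in[3G,\,16G]$.

Both intervals lie inside $[\eta/H,16H^2]$. Their logarithmic lengths are at least $\epsilon/(2+2\epsilon)$ and $1$, respectively. The variables $B_i(x)$, $K\setminus\{x\}$ and $\lambda_i$ are independent. By Lemma 2, the two events have probabilities at least
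$$\frac{q}{8(1+1/\epsilon)\Lambda}\qquad\text{and, when }\epsilon\le4,\qquad\frac{q}{4m\Lambda}.$$
If $m<1+1/\epsilon$ then $\epsilon<1$, so the second bound is available whenever it is needed. Each table therefore succeeds with probability at least $q/(8\mu\Lambda)=\epsilon/(256\mu H\Lambda)$.

The tables are drawn independently, so all $d$ fail with probability at most $\delta/(nm)$. A union bound over $(x,a)$ completes the proof. ∎

**Proof of Corollary 2.** We use Theorem 3 of Tsitsiklis (1994). Under the stated step-size conditions, asynchronous stochastic approximation of a sup-norm contraction converges almost surely to its fixed point, provided the noise has conditional mean zero and conditional variance at most a constant times $1+\|\mathbf Q\|^2$.

Here $\mathbf V$ is a $1$-Lipschitz function of $\mathbf Q=(Q_0,\dots,Q_d)$. So the mean target in (4) is a $\gamma$-contraction, and the variance bound holds. The value functions associated with its fixed point solve $\mathbf V=\mathcal T_{\rm G}\mathbf V$, and the read-out (3) is continuous. ∎

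### Lower Bounds

Let $\mathcal U\subseteq\{0,1\}^p$ have $k$ elements. Let $\mathcal V\subseteq\{0,1\}^p$ be a nonempty set of at most $2^s$ nonzero vectors. We build an MDP with actions $a_1,a_2$ and the following states.

- A complete binary tree of depth $s$. At an internal node, the action selects a child. The leaves are labelled by vectors of $\mathcal V$, each appearing at least once.
- Coordinate states $1,\dots,p$. From a leaf labelled $v$, both actions lead to a uniformly random $j$ with $v_j=1$.
- One state for each $u\in\mathcal U$, and one idle state. From coordinate $j$, both actions draw $u$ uniformly from $\mathcal U$, then lead to $u$ if $u_j=1$ and to the idle state otherwise.

From each $u$ and from the idle state, both actions lead to the root. Every reward is $1$, except that $R(u,a_2)=0$ for all $u\in\mathcal U$. One round takes $\ell:=s+3$ steps.

**Lemma 3.** *Suppose $H\ge2\ell$. If $u$ is orthogonal to some $v\in\mathcal V$, then $G(u,a_2)=1$. Otherwise,*
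$$G(u,a_2)\ge1+\frac{H}{2\ell k\max_{v\in\mathcal V}\|v\|_1}.$$

*Proof.* We have $V^*\equiv H$, so the loss of a policy is its expected discounted number of zero rewards. A policy committed to $a_2$ at $u$ does best to select $a_1$ at the other states of $\mathcal U$, since this does not affect transitions.

Its choices in the tree determine one leaf, with label $v$ say, and any leaf can be chosen. Started at $u$, the policy is at $u$ at each of the times $\ell,2\ell,\dots$ with probability $\langle u,v\rangle/(k\|v\|_1)$, and at no other positive time. Hence
$$G(u,a_2)=1+\frac{\gamma^\ell}{1-\gamma^\ell}\,\min_{v\in\mathcal V}\frac{\langle u,v\rangle}{k\|v\|_1}.$$
Finally, $\gamma^\ell\ge1-\ell/H$ gives $\gamma^\ell/(1-\gamma^\ell)\ge H/\ell-1\ge H/(2\ell)$. ∎

**Proof of Theorem 3.** Put $k:=2^s$ and $p:=2s$. For $z\in\{0,1\}^s$, let $u_z:=(z,\mathbf 1-z)$ and $v_z:=(\mathbf 1-z,z)$. Then $\|v_z\|_1=s$, and $\langle u_z,v_{z'}\rangle=0$ exactly when $z=z'$.

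For each nonempty $S\subseteq\{0,1\}^s$, let $M_S$ be the MDP above with $\mathcal U=\{u_z:z\in\{0,1\}^s\}$ and $\mathcal V=\{v_z:z\in S\}$. These MDPs share a state space and differ only in the transitions out of the leaves. By Lemma 3, $G(u_z,a_2)=1$ if $z\in S$, and $G(u_z,a_2)>1+3\epsilon$ otherwise. Any estimates satisfying (5) therefore determine $S$:
$$z\in S\iff\hat G(u_z,a_2)\le1+2\epsilon.\tag{9}$$

By averaging, some realization of the rules solves at least half of the $2^k-1$ MDPs, and so at least $2^{k-2}$ of them. Fix this realization. For each MDP that it solves, choose a fixed point $\Phi_S$ of norm at most $C$.

Let $I$ consist of the root and the coordinate states, so that $|I|=2s+1$. Divide $[-C,C]$ into $4C^3$ intervals of length $h:=1/(2C^2)$. If the claimed bound on $w$ fails, then
$$(4C^3)^{w(2s+1)}<2^{k-2}.$$
Two solved MDPs, with $S\ne S'$, then have fixed points within $h$ of each other on $I$.

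Let $\Phi$ equal $\Phi_{S'}$ on the tree without its root, and $\Phi_S$ elsewhere. We compute the residual of $\Phi$ in $M_{S'}$.

- A state outside the tree reads only the root and states outside the tree, where $\Phi=\Phi_S$. Its rewards and transitions are the same in both MDPs. Its residual is therefore zero, and its estimates are those produced by $\Phi_S$ in $M_S$.
- A state in the tree reads only tree states and coordinate states, where $\Phi$ is within $h$ of $\Phi_{S'}$. Replacing all other entries of $\Phi$ by those of $\Phi_{S'}$ does not change its update. By the Lipschitz property, its residual is at most $(C+1)h\le1/C$.

So the estimates of $\Phi$ satisfy (5) in $M_{S'}$. At the states $u_z$ they coincide with estimates satisfying (5) in $M_S$. By (9), $S=S'$, a contradiction.

For the last assertion, take the largest $s$ with $6s(s+3)2^s<H/\epsilon$. Then $s\le\log_2(H/\epsilon)$, so $H\ge2(s+3)$, and $2^s=\Omega\big((H/\epsilon)/\log^2(H/\epsilon)\big)$. ∎

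**Proof of Theorem 4.** Let $\mathcal U,\mathcal V$ be the two sets of $k$ vectors. If $\mathcal V$ contains the zero vector, the answer is yes. Otherwise, build the MDP above with $s=\lceil\log_2k\rceil$. It has $N=O(kp)$ nonzero transition probabilities.

Suppose $H\ge2\ell$ and $H/\epsilon>6\ell kp$. By Lemma 3 and (5), an orthogonal pair exists if and only if $\hat G(u,a_2)\le1+2\epsilon$ for some $u\in\mathcal U$.

For the first running time, take $H=\max\{2\ell,\lceil7\epsilon\ell kp\rceil\}$. For the second, take $H=2\ell$ and $\epsilon=1/(4kp)$. In both cases the two conditions hold, and the total time is $k^{2-c}\,{\rm poly}(p,\log k)$. ∎
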